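# Flat Bands with White-Noise Disorder: GUE Statistics in High Landau Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random potential projected onto a Landau level is a matrix with strongly correlated elements. We prove that, for Gaussian white noise on a torus with $N$ flux quanta, the $n$-th level has GUE statistics at every fixed energy inside the band, provided $N^a\le n\le N/10$ for some $a>0$. The sample may thus exceed the cyclotron radius by any power of $n$. The result follows from a theorem on arbitrary flat bands of constant density with white-noise disorder. It requires that one parameter, which counts the returns of a classical random walk, be polynomially small, and that time reversal be broken by a fixed amount.

## I. Introduction

A strong magnetic field quenches the kinetic energy of electrons in two dimensions. When the Landau levels are well separated, the spectrum near one of them is determined by the impurity potential alone. The projected potential is known as the random Landau matrix [1]. For short-range disorder, a high level $n$ is expected to broaden into a semicircle, with a conductance of order $n$ [2]. A sample smaller than the localization length is then a good metal without time-reversal symmetry. The sigma model [3] predicts that its levels follow the Gaussian unitary ensemble (GUE).

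This matrix is far from the standard ensembles. Its $N^2$ elements depend appreciably on only about $nN$ Fourier modes of the potential, and only overlapping cyclotron orbits are coupled. Shukla [4] argued formally that correlated ensembles are described by Dyson's Brownian ensembles, through a single complexity parameter, and took the quantum Hall system as a first example. Our objective is to prove the GUE limit of this picture for high Landau levels.

Let $\rho(E)=\sqrt{4-E^2}/2\pi$. We say that a sequence of $N\times N$ random matrices has *GUE statistics at $E$* if the points $N\rho(E)(\lambda_j-E)$ converge in distribution to the determinantal process with kernel $\sin\pi(x-y)/\pi(x-y)$.

Consider a square torus of area $N$, with one flux quantum per unit area. Let $P_n$ be the projection onto the $n$-th Landau level, which has dimension $N$. Let $V$ be real Gaussian white noise of unit intensity; the intensity only fixes the unit of energy.

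**Theorem 1.** *Fix $a\in(0,1)$ and $|E|<2$, and let $N\to\infty$ with $N^a\le n\le N/10$. Then $H=P_nVP_n$, acting on the $n$-th level, has GUE statistics at $E$. For each fixed $\ell$, its normalized eigenfunctions satisfy*

$$\max_{|\lambda_j-E|,\,|\lambda_k-E|\le \ell/N}\ \Big|N\int|\psi_j|^2|\psi_k|^2-1-\delta_{jk}\Big|\longrightarrow0\quad\text{in probability.}\tag{1}$$

Published rigorous work on random Landau Hamiltonians includes localization at band edges [5], bounds on the density of states [6], and dynamical delocalization at some energy in each band [7]. It does not give Wigner–Dyson statistics. The universality theorems for correlated matrices in [8] are of mean-field type and need a lower bound on the covariance, which fails here. The results on band matrices [9] use independent entries.

The closest works concern the weakly disordered lattice Anderson model. Quantum diffusion is proved in [10], and finite-volume delocalization and GOE statistics in [11]. In our problem there is no kinetic term and no small coupling constant. Theorem 2 below assumes no lattice, translation invariance or spatial decay.

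Several of our tools are known. We follow the resolvent along characteristics [12], as was done for band matrices in [9]. The use of its $L^4$ norm to control repeated scattering comes from [10]. The overall plan is the three-step strategy [13], and universality for the Brownian ensemble itself is taken from [14]. Two further steps carry the proof. One is an operator inequality for the Dirichlet form of the kernel $|G(x,y)|^2$. The other compares correlated Gaussian noise with GUE noise through a finite family of diagrams.

Section II defines the general ensemble and proves a local law. Section III gives the comparison with Brownian ensembles and verifies its hypotheses. Section IV treats the quantum Hall system, and Section V summarizes. Three computations are deferred to the appendices.

## II. Single Parametric Evolution of the Resolvent

### A. The ensemble and its parameter

A *flat band* consists of a finite set $X$, weights $\mu_x\ge N^{-A_0}$, and unit vectors $\phi_x\in\mathbb C^N$ such that

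$$\int\pi_x\,dx=1,\qquad \pi_x=\phi_x\phi_x^*,\qquad \int f\,dx:=\sum_x\mu_xf(x).$$

The total weight is then $N$. For a vector $\psi$ and a matrix $B$, put $\psi(x)=\langle\phi_x,\psi\rangle$ and $B(x,y)=\langle\phi_x,B\phi_y\rangle$. We identify kernels with operators on $L^2(X)$. This preserves products, operator norms and Hilbert–Schmidt norms. The identity matrix has kernel $P(x,y)=\langle\phi_x,\phi_y\rangle$.

Write $\langle B\rangle=N^{-1}\operatorname{Tr}B$ and $\hat f=\int f(x)\pi_x\,dx$, so that $\|\hat f\|\le\|f\|_\infty$. The Hamiltonian is $H=\hat V$, where the $V(x)$ are independent centered real Gaussians of variance $1/\mu_x$.

The kernel $S(x,y)=|P(x,y)|^2$ defines a random walk, with $0\le S\le1$ and $S1=1$. Let $\Pi$ be the projection onto constants, and set

$$\mathcal G=\sum_{k\ge2}(S^k-\Pi),\qquad \gamma=\frac1N+\max_x\mathcal G(x,x).$$

The parameter $\gamma$ counts returns of the walk and plays the role of an inverse conductance. Each $S^k-\Pi$ is positive semidefinite, so

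$$\int|P(x,y)|^4dy\le\gamma,\qquad 0\le\langle f,\mathcal Gf\rangle\le\gamma\|f\|_1^2,\qquad\|\mathcal G\|\le N\gamma.\tag{2}$$

Let $\chi$ be the norm of the operator with kernel $P(x,y)^2$. It measures time-reversal symmetry: $\chi=1$ if all the $\phi_x$ are real.

Let $m(z)$ be the Stieltjes transform of $\rho$, and $\mathcal D_\kappa=\{z:\operatorname{Im}m(z)\ge\kappa\}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. We write $\xi\prec\xi'$ if $|\xi|\le N^\epsilon\xi'$ w.o.p. for each $\epsilon>0$.

**Theorem 2.** *Fix $a,A_0,\kappa,\epsilon_0>0$, and consider flat bands with $\gamma\le N^{-a}$.*

*(i) Uniformly in $z\in\mathcal D_\kappa$ with $\eta=\operatorname{Im}z\ge N^{-1+\epsilon_0}$,*

$$\max_{x,y}\big|(H-z)^{-1}(x,y)-m(z)P(x,y)\big|\prec\Big(\gamma+\frac1{N\eta}\Big)^{1/2}.$$

*(ii) If also $\chi\le1-a$, then $H$ has GUE statistics at every fixed $E\in(-2,2)$, and (1) holds.*

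We use the following martingale inequality [15]. Let $M=\sum_r\int M_r\,\mathrm dB_r$ be a $D\times D$ matrix martingale driven by independent standard Brownian motions. If $\int\sum_rM_rM_r^*$ and $\int\sum_rM_r^*M_r$ have norm at most $v$, then

$$\mathbb P\big(\sup\|M\|\ge\lambda\sqrt v\big)\le4De^{-\lambda^2/2}.\tag{3}$$

All our dimensions are polynomial in $N$. We apply (3) after stopping, on dyadic ranges of time or of the quadratic variation. Bounds holding w.o.p. hold simultaneously in the spectral parameters and in time, by a polynomially fine net.

### B. The flow

Let the $V(x)$ be Brownian motions of variance $u/\mu_x$, $0\le u\le1$, and let $H(u)$ be the corresponding matrix. Fix $z$, put $m=m(z)$, and define

$$z_u=z+(1-u)m,\qquad G=(H(u)-z_u)^{-1},\qquad\beta=|m|^{-2},\qquad\tau=\beta-u.$$

Since $z+m=-1/m$, we have $G=m$ at $u=0$ and $\operatorname{Im}z_u=\tau\operatorname{Im}m$. Also $1\le\beta\le C$ and $\int_0^1\mathrm du/\tau\le C\log N$. With $\Delta(x)=G(x,x)-m$, Itô's formula gives

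$$\mathrm dG(x,y)=(G\hat\Delta G)(x,y)\,\mathrm du-\int G(x,r)G(r,y)\,\mathrm dV(r)\,dr.\tag{4}$$

Choose $0<\epsilon<\frac12\min(a,\epsilon_0)$ and put $\delta^2=N^\epsilon(\gamma+1/N\eta)$. Then $\delta\le N^{-c}$. We stop the flow when equality is first reached in

$$\max_{x,y}|G(x,y)-mP(x,y)|\le\delta.\tag{5}$$

To prove Theorem 2(i), it suffices to show that w.o.p. this does not happen.

For a matrix $B$, let $[B]$ be the largest $L^2$ norm of a row or column of its kernel. By the Schur test, the kernels $B(x,y)B'(y,x)$ and $B(x,y)B'(x,y)$ have norm at most $[B][B']$ on every $L^p$. The Ward identity $GG^*=G^*G=\operatorname{Im}G/\operatorname{Im}z_u$ and (5) give

$$\begin{gathered}[G]\le C\tau^{-1/2},\qquad[G^*G]\le C\tau^{-3/2},\qquad[G\hat\Delta G]\le C\delta\tau^{-3/2},\\ |(G\hat\Delta G)(x,y)|\le C\|\Delta\|_\infty/\tau,\qquad\|G\hat fG\|_{\rm HS}^2\le C\tau^{-3}\|f\|_2^2.\end{gathered}\tag{6}$$

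The last bound is the Schur test with $B=B'=G^*G$.

For $\psi\in\mathbb C^N$ we have $\|\psi\|_\infty\le\|\psi\|_2$, and hence $\|\psi\|_4\le\|\psi\|_2$. Thus (2) and (5) imply

$$\int\big(|G(x,y)|^2+|G(y,x)|^2\big)|\psi(y)|^2dy\le C(\sqrt\gamma+\delta^2)\|\psi\|_2^2\le C\delta\|\psi\|_2^2.\tag{7}$$

### C. Products of two resolvents

Take two characteristics, in either half-plane, and set

$$R_{12}(x,y)=G_1(x,y)G_2(y,x),\qquad\tilde R_{12}(x,y)=G_1(x,y)G_2(x,y).$$

In the next lemma, $\tau$ and $\eta$ denote the smaller of their two values. The proof is in Appendix A.

**Lemma 1.** *Let $Q$ be $R_{12}$ or $\tilde R_{12}$. Suppose that $Q^0(u)=Q(0)(1-uQ(0))^{-1}$ has bounded norm on $[0,1]$. Then w.o.p., as long as (5) holds for both resolvents, $\|Q-Q^0\|\le\delta^{1/3}/\tau$.*

The lemma applies to $R(x,y)=G(x,y)G(y,x)$, because $|1-sm^2|\ge c$ for $0\le s\le1$. It does not apply to

$$K(x,y)=|G(x,y)|^2,$$

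which carries the diffusion pole. For $K$ we prove a one-sided bound on the symmetric part $K^s=(K+K^T)/2$.

**Lemma 2.** *Let $K^0=S(\beta-uS)^{-1}$. Then w.o.p., as long as (5) holds,*

$$K^s\le K^0+C\delta^{1/3}/\tau.$$

*Proof.* The row and column sums of $K$ equal $\omega(x)=\operatorname{Im}G(x,x)/\operatorname{Im}z_u=(1+O(\delta))/\tau$. Put $\mathcal L=\omega-K^s$. For real $f$,

$$\langle f,\mathcal Lf\rangle=\tfrac12\|F\|_{\rm HS}^2,\qquad F(x,y)=(f(x)-f(y))G(x,y).$$

We regard $\mathcal L$ as an operator on real functions of mean zero, and write

$$\mathrm d\mathcal L=\mathcal L'\,\mathrm du-\int\mathcal L_r\,\mathrm dV(r)\,dr.$$

*The drift.* By (4), the drift of $K$ is $K^2+2\operatorname{Re}\big[\overline{G(x,y)}(G\hat\Delta G)(x,y)\big]$. Multiplication by $f$ commutes with multiplication by $\Delta$, so

$$(f(x)-f(y))(G\hat\Delta G)(x,y)=(F\Delta G+G\Delta F)(x,y).$$

The second term of the drift therefore contributes at most $C\delta\tau^{-1}\langle f,\mathcal Lf\rangle$ in modulus.

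For the first term, split $f(x)-f(y)$ at the intermediate point:

$$\tfrac12\iiint K(x,r)K(r,y)(f(x)-f(y))^2\ge2\min\omega\,\langle f,\mathcal Lf\rangle-\big\langle(\omega-K)f,(\omega-K^T)f\big\rangle.$$

The last inner product is at most $\|\mathcal Lf\|_2^2$, since $\langle p,q\rangle\le\|(p+q)/2\|^2$. Hence

$$\mathcal L'\ge\frac{2-C\delta}{\tau}\,\mathcal L-\mathcal L^2.\tag{8}$$

*The noise.* Inequality (8) is linear in $\mathcal R=\mathcal L^{-1}$. The deterministic counterpart of $\mathcal R$ is

$$(\tau^{-1}-K^0)^{-1}=\tau^2\mathcal B(u),\qquad\mathcal B(u)=\beta^{-1}\big[(1-S)^{-1}+u/\tau\big].$$

The two agree at $u=0$. Moreover $\dot{\mathcal B}=\tau^{-2}$ and $\mathcal B\ge1/\tau$.

Stop also when $\mathcal R\le2\tau^2\mathcal B$ is about to fail. On mean-zero functions $(1-S)^{-1}\le2+\mathcal G$. Before this time, (2) therefore gives

$$\langle h,\mathcal Rh\rangle\le C\tau\|h\|_2^2+C\tau^2\gamma\|h\|_1^2.$$

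From (4), $\mathcal L_rf=\operatorname{Re}(h_r-h_r')$, where

$$h_r(x)=G(x,r)(GF^*)(r,x),\qquad h_r'(x)=G(r,x)(F^*G)(x,r).$$

For fixed $x$, the function $r\mapsto(GF^*)(r,x)$ has the form $\psi(r)$. Applying (7) in the variable $r$ gives the first of the bounds

$$\int\|h_r\|_2^2\,dr\le C\delta\tau^{-2}\|F\|_{\rm HS}^2,\qquad\int\|h_r\|_1^2\,dr\le C\tau^{-3}\|F\|_{\rm HS}^2.$$

The second follows from Cauchy–Schwarz and (6). The same bounds hold for $h_r'$. Since $\gamma\le\delta$, we obtain

$$\int\mathcal L_r\mathcal R\mathcal L_r\,dr\le C\delta\tau^{-1}\mathcal L.\tag{9}$$

*Integration.* By Itô's formula, (8) and (9),

$$\mathrm d(\tau^{-2}\mathcal R)\le\big(\tau^{-2}+C\delta\tau^{-1}\mathcal B\big)\mathrm du+\mathrm dM,\qquad\mathrm dM=\tau^{-2}\int\mathcal R\mathcal L_r\mathcal R\,\mathrm dV(r)\,dr.$$

Fix $u'$. For $u\le u'$, the operator $\tau^{-1}\mathcal B(u')^{-1/2}\mathcal R^{1/2}$ has norm at most $\sqrt2$. By (9), the quadratic variation of $\mathcal B(u')^{-1/2}M\mathcal B(u')^{-1/2}$ up to time $u'$ is then at most $C\delta\log N$.

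Apply (3) for dyadic values of $\tau(u')$. Since $\mathcal B(u')\le2\mathcal B(u)$ whenever $\tau(u')\ge\tau(u)/2$, we find w.o.p.

$$\mathcal R\le(1+\delta^{1/3})\,\tau^2\mathcal B.$$

So the second stopping time is not reached, and $\mathcal L\ge(1-\delta^{1/3})(\tau^{-1}-K^0)$. Both sides vanish on constants. The lemma follows from $K^s=\omega-\mathcal L$. ∎

Let $K^+$ be the operator with kernel $|(\operatorname{Im}G)(x,y)|^2$. It is positive semidefinite, and $K^s=2K^++\operatorname{Re}R$, where the real part is taken entrywise. By Lemma 1, $\pm\operatorname{Re}R\le CS+\delta^{1/3}/\tau$. Also $K^0\le\tau^{-1}\Pi+S+\mathcal G$. Lemma 2 therefore gives

$$\pm K^s\le\mathcal A,\qquad0\le K^+\le\mathcal A,\qquad\mathcal A:=C\big(\tau^{-1}\Pi+S+\mathcal G+\delta^{1/3}\tau^{-1}\big).\tag{10}$$

### D. Proof of the local law

Fix $x$, and let $f=K(x,\cdot)$. By (2), (5) and (6),

$$\|f\|_1\le C/\tau,\qquad\|f\|_2^2\le C\delta^2/\tau,\qquad\langle f,Sf\rangle\le\sqrt\gamma\,\|f\|_1\|f\|_2.$$

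It follows that $\langle f,\mathcal Af\rangle\le C\delta_1^2\tau^{-2}$, where

$$\delta_1^2=\gamma+\frac1{N\eta}+\sqrt\gamma\,\delta+\delta^{7/3}\le N^{-c}\delta^2.$$

The argument for (10) gives $\pm K^s\le\mathcal A'$ with $\mathcal A'=C(K^0+S+\delta^{1/3}/\tau)$. This operator has norm at most $C/\tau$ and is bounded by a multiple of $\mathcal A$. Hence

$$\|K^sf\|_2^2\le\|\mathcal A'\|\langle f,\mathcal A'f\rangle\le C\delta_1^2\tau^{-3}.$$

Write $G=mP+M+\int G\hat\Delta G\,\mathrm du$, where $M$ now denotes the martingale in (4). The quadratic variation of $M(x,y)$ grows at the rate

$$K^2(x,y)=(K^Tf)(y)\le2(K^sf)(y).$$

By (3), applied to each entry, and Minkowski's inequality,

$$\|M(x,\cdot)\|_4^2\prec N^{-1}+\int\|K^sf\|_2\,\mathrm du\le C\delta_1\tau^{-1/2}.$$

Interpolating between the $L^2$ and $L^\infty$ bounds in (6) gives $\|(G\hat\Delta G)(x,\cdot)\|_4\le C\delta\tau^{-5/4}$. Therefore

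$$\|G(x,\cdot)\|_4^4\prec\gamma+\delta_1^2/\tau+\delta^4/\tau\le C\delta_1^2/\tau.$$

The same holds for columns. Cauchy–Schwarz now gives $K^2(x,y)\prec\delta_1^2/\tau$, and so $|M(x,y)|\prec\delta_1$.

On the diagonal, (4) reads

$$\Delta(x)=M(x,x)+\int(R\Delta)(x)\,\mathrm du.$$

The norm of $R$ is at most $C+\delta^{1/3}/\tau$ on $L^2$, and at most $C/\tau$ on $L^\infty$. By the Riesz–Thorin theorem, for fixed $p>2$,

$$\int\|R\|_{p\to p}\,\mathrm du\le C\int\big(\tau^{2/p}+\delta^{2/(3p)}\big)\frac{\mathrm du}\tau\le C_p.$$

Gronwall's inequality gives $\|\Delta\|_p\prec N^{1/p}\delta_1$. Since $\|\Delta\|_\infty\le N^{A_0/p}\|\Delta\|_p$ and $p$ is arbitrary, $\|\Delta\|_\infty\prec\delta_1$.

Returning to (4) and using (6), we get $|G(x,y)-mP(x,y)|\prec\delta_1$. Thus w.o.p. equality in (5) is never reached. This proves Theorem 2(i). ∎

## III. Brownian Ensemble Description of the Eigenvalues

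### A. General Gaussian case

Let $\mathsf V$ be any centered Gaussian Hermitian matrix, and let $W$ be a GUE matrix with $\mathbb EW^2=1$. We compare $H_0+\sqrt t\,\mathsf V$ with the Brownian ensemble $H_0+\sqrt t\,W$. The difference of the covariances is

$$T=\mathbb E[\mathsf V\otimes\mathsf V]-\mathbb E[W\otimes W]=\sum_rc_rB_r\otimes B_r,$$

with $c_r$ real and $B_r$ Hermitian.

View $T$ as a vertex with two row indices and two column indices. A *diagram* consists of copies of $T$ whose row and column indices are joined in pairs by lines. Each line carries a matrix, and all indices are summed. With two vertices there are $4!$ diagrams. Define the cone

$$\Omega(A,\eta)=\{z:\ |\operatorname{Re}z-E|\le A|\operatorname{Im}z|,\ \ \eta/A\le|\operatorname{Im}z|\le A\},\qquad A\ge2.$$

**Theorem 3.** *Fix $b\in(0,1)$ and $c_0>0$. Let $t=N^{-1+b}$, and let $E=E_N$ converge to a point of $(-2,2)$. Let $H_0$ be deterministic and Hermitian, with resolvent $G_0$. Assume $\|H_0\|\le\log N$ and $\|T\|\le N^C$. Suppose that, for all fixed $A,\kappa$ and large $N$:*

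*(a) $|\langle G_0(z)\rangle-m(z)|\le N^{-c_0}$ for $z\in\mathcal D_\kappa$ with $\operatorname{Im}z\ge N^{-c_0}t$;*

*(b) every two-vertex diagram with lines $G_0(z_1),\dots,G_0(z_4)$, $z_j\in\Omega(A,t)$, has modulus at most $N^{-c_0}t^{-2}$.*

*Then $H_0+\sqrt t\,\mathsf V$ has GUE statistics at $E$. Moreover, $N\langle\psi_j\otimes\psi_k,T\,\psi_j\otimes\psi_k\rangle\to0$ in probability, uniformly over eigenvalues within $\ell/N$ of $E$, for each fixed $\ell$.*

We need the following result of Landon, Sosoe and Yau [14, Theorem 2.2 and the remark after it]. Let $g\ge N^{-1+\sigma}$, $L\le N^{-\sigma}$ and $gN^\sigma\le t\le N^{-\sigma}L^2$. Suppose that $\|H_0\|\le N^C$, and that $c\le\operatorname{Im}\langle G_0(x+i\eta)\rangle\le C$ for $|x-E|\le L$ and $g\le\eta\le10$. Then the local correlation functions of $H_0+\sqrt tW$ converge vaguely to those of the GUE, uniformly at energies within $L/2$ of $E$. The eigenvalues are rescaled by the density of the free convolution of the spectrum of $H_0$ with the semicircle law of variance $t$.

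*Proof of Theorem 3.* Decrease $c_0$ so that $c_0<\frac12\min(b,1-b)$, and put $\epsilon=c_0/20$.

*Step 1: bounds on diagrams.* Call a line from a vertex to itself a loop. A vertex with one loop $B$ is one of the matrices

$$Y_1(B)=\sum_rc_rB_rBB_r,\qquad Y_2(B)=\sum_rc_r\operatorname{Tr}(B_rB)B_r.$$

A vertex with two loops is a number $Z_i(B,B')=\operatorname{Tr}B'Y_i(B)$.

For a Hermitian matrix with resolvent $G$, define the weight

$$w=w_\eta=1+\sum_{k\ge0,\ 2^k\eta\le2}\operatorname{Im}G(E+i2^k\eta).$$

It is comparable to $1+|G(E+i\eta)|$, so $|G(z)|\le C_Aw$ on $\Omega(A,\eta)$. Set

$$\|T\|_w^2=\operatorname{Tr}\big(T(w\otimes w)\big)^2,\qquad\|Y\|_w^2=\operatorname{Tr}YwY^*w.$$

These are Hilbert–Schmidt norms with a factor $w^{1/2}$ on each index.

A complete contraction of tensors, in which no tensor is contracted with itself, is bounded by the product of their Hilbert–Schmidt norms. This follows by merging the tensors one at a time and using Cauchy–Schwarz. Now suppose that the lines of a diagram carry $1$ or resolvents from the cone. Writing each line that is not a loop as $w^{1/2}Bw^{1/2}$ with $\|B\|\le C$, we get

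$$|\text{diagram}|\le C\prod_{\text{vertices}}\big(\|T\|_w,\ \|Y_i\|_w\ \text{ or }\ |Z_i|\big),\tag{11}$$

according as the vertex has zero, one or two loops.

If the matrix has norm at most $2\log N$, then $w\le C(\log N)^2(w-1)$. With $w-1$ in place of $w$, the square of each factor in (11) is a linear combination of $O(\log^4N)$ two-vertex diagrams, with bounded coefficients. Hence, if this norm bound holds w.o.p.,

$$\mathbb E\|T\|_w^2+\mathbb E\|Y_i\|_w^2+\mathbb E|D|\le(\log N)^C\big(1+\sup|\mathbb ED'|\big).\tag{12}$$

Here $D$ and $D'$ are two-vertex diagrams, and all spectral parameters lie in $\Omega(A,\eta)$.

*Step 2: the Brownian evolution preserves (b).* Let $W_s$, $0\le s\le t$, be GUE Brownian motion. Let $G_s$ be the resolvent of $H_0+W_s$, and put $\eta_s=N^{-1+\epsilon}+t-s$. Appendix B shows that

$$|\langle G_s(z)\rangle-m(z)|\le N^{-\epsilon/2}\quad\text{w.o.p., for }z\in\Omega(A,\eta_s).\tag{13}$$

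Let $q(A)$ be the supremum of $|\mathbb ED|$ over $s\le t$ and over two-vertex diagrams with lines $G_s(z_j)$, $z_j\in\Omega(A,\eta_s)$. Follow such a diagram for $0\le r\le s$ along the paths $z_j+(s-r)m(z_j)$. These stay in $\Omega(A',\eta_r)$ for a larger constant $A'$.

Itô's formula produces two kinds of drift.

1. A line $G_j$ becomes $(\langle G_j\rangle-m(z_j))G_j^2$. By (13), the scalar factor is $O(N^{-\epsilon/2})$ w.o.p.
2. Two lines $(G_i)_{pq}(G_j)_{p'q'}$ become $N^{-1}(G_iG_j)_{pq'}(G_iG_j)_{p'q}$. This is again a two-vertex diagram.

Each product $G(z)G(z')$ is an integral of resolvents over a larger cone, against a measure of mass at most $C/|\operatorname{Im}z|$. If $|z-z'|\ge|\operatorname{Im}z|/4$, this is the resolvent identity. Otherwise it is Cauchy's formula on the circle of radius $|\operatorname{Im}z|/2$ about $z$.

Using (12) for the first kind of drift, and enlarging $A'$, we obtain

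$$q(A)\le N^{-c_0}t^{-2}+(\log N)^C\big(1+q(A')\big)\int_0^t\Big(\frac{N^{-\epsilon/2}}{\eta_r}+\frac1{N\eta_r^2}\Big)\mathrm dr.$$

The coefficient of $1+q(A')$ is at most $N^{-\epsilon/3}$. Also $q(A')\le N^{C}$ trivially. A bounded number of iterations gives

$$q(A)\le2N^{-c_0}t^{-2}.\tag{14}$$

*Step 3: the scale of the level spacing.* Fix $\alpha_1,\dots,\alpha_p$ in the upper half-plane, and let $w=w_{1/N}$. Let $\mathcal Z$ consist of the points $E+\alpha_j/N$, the spectral parameters occurring in $w$, and their conjugates. Define a smooth function of the matrix by

$$\mathcal N=\|T\|_w^2+\sum_{z\in\mathcal Z}\sum_{i=1,2}\|Y_i(G(z))\|_w^2.$$

Evaluate it at $H_0+W_t$. Put $w'=w_{\eta_t}$, so that $w\le CN^\epsilon w'$. For $z\in\mathcal Z$ with $|\operatorname{Im}z|<\eta_t$, take $z'=E+i\eta_t$. The resolvent identity, Cauchy–Schwarz and (13) give w.o.p.

$$\|Y_i(G(z)-G(z'))\|_{w'}\le C\eta_tN^\epsilon\|G(z')\|_{\rm HS}\|T\|_{w'}\le CN^{3\epsilon/2}\|T\|_{w'}.$$

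By (12), (14) and Markov's inequality,

$$\mathbb P\big(\mathcal N(H_0+W_t)\le\Gamma^2\big)\to1,\qquad\Gamma=N^{-c_0/4}/t.\tag{15}$$

*Step 4: replacing the noise.* Put $y_j=\operatorname{Im}\langle G(E+\alpha_j/N)\rangle$. Let $\vartheta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Take $O\in C_c^\infty(\mathbb R^p)$ or $O=1$, and set

$$\Phi=\vartheta(\mathcal N/\Gamma^2)\,O(y_1,\dots,y_p),\qquad H^\theta=H_0+\sqrt{t\theta}\,\mathsf V+\sqrt{t(1-\theta)}\,W,$$

with $\mathsf V$ and $W$ independent. Let $\partial_r$ be the derivative in the direction $B_r$. Gaussian integration by parts gives

$$\frac{\mathrm d}{\mathrm d\theta}\mathbb E\Phi(H^\theta)=\frac t2\,\mathbb E\sum_rc_r\partial_r^2\Phi(H^\theta).$$

Each derivative replaces a line $G$ by $-GB_rG$, so the sum over $r$ attaches one new vertex. The diagrams arising from $\mathcal N$ remain connected. Their lines carry $1$ or a single resolvent from $\mathcal Z$, their loops carry resolvents, and no vertex has two loops. By (11),

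$$\Big|\sum_rc_r\partial_r^2\mathcal N\Big|\le(\log N)^C\mathcal N^{3/2},\qquad\Big|\sum_rc_r(\partial_r\mathcal N)^2\Big|\le(\log N)^C\mathcal N^{5/2}.$$

Derivatives of $y_j$ introduce the matrix $G^2/N$, which we treat as one more tensor. On the support of $O$ its weighted norm is bounded:

$$N^{-1}\|w^{-1/2}G^2w^{-1/2}\|_{\rm HS}\le CN^{-1}\|G\|_{\rm HS}\le C\sqrt{y_j}\le C.$$

Thus $\sum c_r\partial_r^2y_j$ and $\sum c_r\partial_ry_j\partial_ry_k$ are $O(\mathcal N^{1/2})$. Likewise $|\sum c_r\partial_r\mathcal N\partial_ry_j|\le(\log N)^C\mathcal N^{3/2}$. Since $\mathcal N\le2\Gamma^2$ on the support of the cutoff,

$$|\mathbb E\Phi(H^1)-\mathbb E\Phi(H^0)|\le t\,\Gamma(\log N)^C\to0.\tag{16}$$

Taking $O=1$ and using (15), we see that $\mathcal N(H^1)\le2\Gamma^2$ with probability tending to one. The cutoff can therefore be removed from (16).

*Step 5: conclusion.* By (a), the theorem of [14] applies with $g=N^{-c_0}t$ and $L=t^{1/4}$. The free convolution has density $\rho(E)+o(1)$ at energies $E+o(1)$ (Appendix B). The sine process is determined by its correlation functions, so $H^0$ has GUE statistics at $E$.

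Put $x_k=N(\lambda_k-E)$. For $H^0$, the sum $\sum_k(1+x_k^2)^{-1}$ is tight. Indeed, the terms with $|x_k|\le N^\epsilon$ have bounded total expectation by [14], and the others are controlled by (13). By (16), the sum is tight for $H^1$ as well.

The functions $(1+x^2)\operatorname{Im}(x-\alpha)^{-1}$ span a dense subspace of $C(\mathbb R\cup\{\infty\})$, since a measure is determined by its Poisson integral. For $f\in C_c(\mathbb R)$, the statistic $\sum_kf(x_k)$ is therefore approximated in probability by linear combinations of the $y_j$. By (16), it has the same limit law for $H^1$ as for $H^0$.

Finally, $w\ge cN$ on eigenvectors with $|x_k|\le\ell$. The matrix elements of $T$ between such eigenvectors are at most $CN^{-2}\Gamma=o(1/N)$. ∎

### B. Flat band case

We now prove Theorem 2(ii). Put $b=a/4$, so that $b\le1/4$, and let $t=N^{-1+b}$. Let $H'$ be an independent copy of $H$, and let $\mathsf V=H'-\langle H'\rangle$.

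The scalar $\langle H'\rangle$ has variance $1/N$. It is independent of $\mathsf V$, because $\mathbb E[H'\langle H'\rangle]=1/N$. With $J$ the flip of $\mathbb C^N\otimes\mathbb C^N$,

$$\sqrt{1+t}\,H\overset{d}{=}H+\sqrt t\,\mathsf V+\sqrt t\,\langle H'\rangle,\qquad T=\mathcal C-\frac{1+J}N,\qquad\mathcal C=\int\pi_x\otimes\pi_x\,dx.\tag{17}$$

We apply Theorem 3 conditionally on $H_0=H$ and on $\langle H'\rangle$. The relevant energy is $\sqrt{1+t}\,E-\sqrt t\langle H'\rangle$, which is $E+O(t)$ w.o.p. This shift only changes the constant $A$ in the cones.

It suffices to check the hypotheses w.o.p., by the Borel–Cantelli lemma. The norm bound follows from (3), and (a) follows from Theorem 2(i). The conclusion about $T$ is exactly (1). It remains to prove (b).

Write $\xi\lll\xi'$ if $\xi\prec N^{-c}\xi'$ for some $c>0$ depending only on $a$. Take $z_1,\dots,z_4\in\Omega(A,t)$. Let $G_j$, $m_j$ and $\Delta_j$ be the corresponding quantities in the flow (4). We consider times with $\tau_*:=t+1-u\le N^bt$.

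The matrix $H(u)$ has the law of $\sqrt u\,H$. So Theorem 2(i) and (10) apply to it throughout any fixed cone $\Omega(A',t)$, with $m(z)$ replaced by $u^{-1/2}m(z/\sqrt u)$. In particular,

$$\|\Delta_j\|_\infty^2\prec\frac1{N\tau_*},\qquad\iint|G_j(x,y)|^4\prec\tau_*^{-2},\qquad\iint|G_j(x,y)|^6\prec\frac1{Nt^3}.\tag{18}$$

Set

$$k_{ij}=\frac{m_im_j}{1-um_im_j}.$$

Then $\dot k_{ij}=k_{ij}^2$, $|k_{ij}|\le C/\tau_*$ and $|k_{jj}|\le C$. The number $k_{ij}$ is the divided difference of $u^{-1/2}m(z/\sqrt u)$ between the two characteristics. The representation of products in Step 2 therefore gives

$$\max_x|(G_iG_j)(x,x)-k_{ij}|\lll1/t.\tag{19}$$

**Lemma 3.** *We have $\|R_{ij}-k_{ij}\Pi\|\lll1/t$ and $\|\tilde R_{ij}\|\lll1/t$.*

*Proof.* The second bound is Lemma 1, since $\|\tilde R_{ij}(0)\|\le\chi\le1-a$.

For the first, the row and column sums of $R_{ij}$ are given by (19). It remains to bound

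$$\langle f,R_{ij}g\rangle=\operatorname{Tr}\hat f^*G_i\hat gG_j$$

for unit vectors $f,g$ of mean zero. Split each resolvent into its spectral parts inside and outside the interval $|\lambda-E|\le Lt$.

The outer part satisfies $[G^{\rm out}]^2\le C/(Lt)$, by the local law at $E+iLt$. By the Schur test, the terms containing it are $O(L^{-1/2}/t)$.

The inner part satisfies $|G^{\rm in}|\le CL\operatorname{Im}(H(u)-E-it)^{-1}$. By Cauchy–Schwarz, the remaining term is at most

$$CL^2\langle f,K^+f\rangle^{1/2}\langle g,K^+g\rangle^{1/2},$$

with $K^+$ taken at $E+it$. By (2) and (10), the norm of $K^+$ on mean-zero functions is at most $C(1+N\gamma+\delta^{1/3}/t)\lll1/t$. Take $L$ to be a small power of $N$. ∎

The next lemma says that the entries of the resolvent obey Wick's rule on average. Put $\Delta_j^\circ=(1-\Pi)\Delta_j$, and

$$\Theta=\iint G_1(x,y)G_2(y,x)G_3(y,x)G_4(x,y),\qquad\Theta^0=k_{12}k_{34}+k_{13}k_{24}.$$

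**Lemma 4.** *At $u=1$,*

$$\Theta-\Theta^0\lll t^{-2},\qquad\int\Delta_1^\circ\Delta_2^\circ-k_{12}\lll t^{-1}.$$

*Proof.* We have $\Theta=\operatorname{Tr}R_{12}R_{34}=\operatorname{Tr}R_{13}R_{24}=\operatorname{Tr}\tilde R_{14}\tilde R_{23}$. The six covariation terms in $\mathrm d\Theta$ add up to

$$\operatorname{Tr}R_{12}R_{34}(R_{12}+R_{34})+\operatorname{Tr}R_{13}R_{24}(R_{13}+R_{24})+\operatorname{Tr}\tilde R_{14}\tilde R_{23}(\tilde R_{14}+\tilde R_{23}).$$

By (18), all these operators have Hilbert–Schmidt norm $\prec1/t$. By Lemma 3, the sum differs from $\dot\Theta^0$ by a quantity $\lll t^{-3}$.

The other terms pair $\mathrm dG_j$ with the product $h$ of the three remaining entries. By (18), $\|h\|_2^2\prec(Nt^3)^{-1}$. Their drift is at most

$$\|G_j\hat\Delta_jG_j\|_{\rm HS}\|h\|_2\prec(Nt)^{-1/2}t^{-3}.$$

By duality and (6), their quadratic variation grows at a rate at most

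$$\sup_{\|f\|_2=1}\|G_j\hat fG_j\|_{\rm HS}^2\,\|h\|_2^2\prec(Nt)^{-1}t^{-5}.$$

Integrate from $1-u=N^{\epsilon_1}t$. At that time, $|\Theta|+|\Theta^0|\prec N^{-2\epsilon_1}t^{-2}$ by (18). If $\epsilon_1>0$ is small enough, we obtain $\Theta-\Theta^0\lll t^{-2}$ on the whole remaining interval.

Next, $\mathrm d\Delta_j^\circ=(1-\Pi)R_{jj}(\Delta_j\,\mathrm du-\mathrm dV)$. Here $\|R_{jj}\|\lll1/t$ and $\|\Delta_j\|_2^2\prec1/\tau_*$. The covariation term in $\mathrm d\int\Delta_1^\circ\Delta_2^\circ$ is

$$\operatorname{Tr}R_{11}(1-\Pi)R_{22}.$$

By the first part, applied to $(G_1,G_1,G_2,G_2)$, it differs from $k_{12}^2=\dot k_{12}$ by a quantity $\lll t^{-2}$. The remaining drift is $\lll t^{-2}$, and the rate of quadratic variation is $\lll t^{-3}$.

Integrate from $1-u=N^{\epsilon_2}t$, with $\epsilon_2>0$ much smaller than $\epsilon_1$. The initial values are $\prec N^{-\epsilon_2}/t$, and the second claim follows. ∎

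Since $JT=TJ=T$, we have $Y_1(G_j)=Y_2(G_j)=\widehat{\Delta_j^\circ}-G_j/N$. There are then only three types of two-vertex diagram. We repeatedly use $\langle|G_j|^k\rangle\le Ct^{1-k}$ for $k\ge2$.

*Two loops at each vertex.* Each factor has the form $\int\Delta_1^\circ\Delta_2^\circ-\langle G_1G_2\rangle$. This is $\lll1/t$ by Lemma 4 and (19).

*One loop at each vertex.* The diagram is $\operatorname{Tr}Y_1(G_1)G_2Y_1(G_3)G_4$. Its main term is at most

$$\|\Delta_1^\circ\|_2\,\|\Delta_3^\circ\|_2\,\|R_{24}-k_{24}\Pi\|\lll t^{-2}.$$

The terms containing $G_j/N$ are $\prec(Nt)^{-1/2}t^{-2}$.

*No loops.* The diagram is $\operatorname{Tr}T(G_1\otimes G_4)T(G_2\otimes G_3)$. Expand it using (17). The term with two factors $\mathcal C$ is $\Theta$. Each of the two mixed terms is

$$-\frac1N\int\Big[(G_1G_2)(x,x)\,(G_3G_4)(x,x)+(G_1G_3)(x,x)\,(G_2G_4)(x,x)\Big]dx.$$

The last term is

$$\langle G_1G_2\rangle\langle G_3G_4\rangle+\langle G_1G_3\rangle\langle G_2G_4\rangle+\frac2N\langle G_1G_2G_3G_4\rangle.$$

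By Lemma 4 and (19), the total is $\Theta^0-2\Theta^0+\Theta^0=0$, up to an error $\lll t^{-2}$.

This proves (b), and with it Theorem 2(ii). ∎

## IV. Example: The Quantum Hall System

We now prove Theorem 1. Split the position operator into its guiding-center and cyclotron parts. For $q\in\mathbb Z^2$, this gives the standard formula [16]

$$P_ne^{2\pi iq\cdot x/\sqrt N}P_n=\varphi_qU_q,\qquad\varphi_q=e^{-\xi/2}L_n(\xi),\qquad\xi=\pi|q|^2/N.$$

Here $L_n$ is the Laguerre polynomial. The magnetic translations $U_q$ are unitary and commute up to the phases $e^{\pm2\pi i(q\wedge p)/N}$. They are scalars for $q\in N\mathbb Z^2$. For $q$ in $\mathcal Q=\mathbb Z^2\cap(-N/2,N/2]^2$, they form an orthogonal basis of the matrices.

Appendix C proves that, for $n\le N/10$ and $n$ large,

$$\begin{gathered}|\varphi_q|\le Ce^{-c|q|^2/N}\quad(|q|\ge N/2),\qquad1-\varphi_q^2\ge c/N\quad(q\ne0),\\ \frac1N\sum_{q\in\mathcal Q\setminus0}\frac{\varphi_q^4}{1-\varphi_q^2}\le\frac{C\log N}n.\end{gathered}\tag{20}$$

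Let $p_x$ be the vector in the Landau level that represents evaluation at $x$. Then

$$p_xp_x^*=\frac1N\sum_q\varphi_q\,e^{-2\pi iq\cdot x/\sqrt N}U_q.\tag{21}$$

Write $\approx$ for equality up to $O(e^{-cN})$. Taking the trace in (21) gives $\|p_x\|\approx1$.

Let $X$ be the regular $N^3\times N^3$ grid on the torus. Summing (21) over $X$ leaves only $q\in N^3\mathbb Z^2$. Hence $N^{-5}\sum_Xp_xp_x^*$ is a scalar $c_N\approx1$, and

$$\phi_x=p_x/\|p_x\|,\qquad\mu_x=N^{-5}\|p_x\|^2/c_N$$

define a flat band exactly. Its covariance satisfies

$$\mathcal C\approx\frac1N\sum_q\varphi_q^2\,U_q\otimes U_q^*,\tag{22}$$

and the right side is the covariance of $P_nVP_n$.

Taking square roots of the two covariance operators, we can couple the two Gaussian matrices so that they differ by $O(e^{-cN})$ w.o.p. This does not affect the limiting level statistics. Nor does it affect the resolvent bound on $\|T\|_w$ from which (1) was derived. It therefore suffices to check the hypotheses of Theorem 2.

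*The parameter $\gamma$.* Let $\mathcal S(B)=\int\pi_x\operatorname{Tr}(\pi_xB)\,dx$. Then $S^k(x,x)=\operatorname{Tr}\pi_x\mathcal S^{k-1}(\pi_x)$. By (22), $\mathcal S(U_q)\approx\varphi_q^2U_q$ for $q\in\mathcal Q$. The gap in (20) lets us sum the geometric series with an exponentially small error. Using (21),

$$\gamma\approx\frac1N+\frac1N\sum_{q\in\mathcal Q\setminus0}\frac{\varphi_q^4}{1-\varphi_q^2}\le\frac{C\log N}n.\tag{23}$$

For $n\ge N^a$ and large $N$, this is at most $N^{-a/2}$.

*Time reversal.* The kernel $P(x,y)^2$ is the Gram kernel of the vectors $\phi_x\otimes\phi_x$. Thus $\chi=\|\mathcal C\|$, and $\operatorname{Tr}\mathcal C^2\le N\gamma$ by (2).

The right side of (22) commutes with every $U_p\otimes U_p$. For $p=(1,0)$ and $p=(0,1)$, these two operators commute up to the phase $e^{\pm4\pi i/N}$. Taking determinants on an eigenspace of (22) shows that its dimension is at least $N/2$. Therefore

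$$\chi^2\le2\gamma+O(e^{-cN})\to0.$$

Theorem 2 now applies with $a/2$ in place of $a$. This proves Theorem 1. ∎

## V. Conclusion

We have shown that a flat band with Gaussian white-noise disorder has GUE statistics in the bulk whenever $\gamma\le N^{-a}$ and $\chi\le1-a$. The structure of the band enters only through these two numbers. For the $n$-th Landau level with $N^a\le n\le N/10$, the second condition follows from the first, and $\gamma\le C\log N/n$. In this range one parameter thus suffices to place the correlated ensemble at the GUE end of the Brownian family, in agreement with the picture of [4].

The theorems do not cover a fixed Landau level as $N\to\infty$, where localization and the plateau transition are expected. They also leave open level mixing, potentials with a finite correlation length, electron interactions, and the intermediate statistics proposed in [4].

## Appendix A: Proof of Lemma 1

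By (4),

$$\mathrm dQ=(Q^2+I)\,\mathrm du-\int Q_r\,\mathrm dV(r)\,dr.$$

The term $I$ is obtained by replacing one factor $G_j$ by $G_j\hat\Delta_jG_j$. The Schur test and (6) give $\|I\|\le C\delta\tau^{-2}$.

The kernel $Q_r$ is a sum of two terms, in each of which one factor $G_j$ is replaced by $G_j\pi_rG_j$. Consider $j=1$. Applied to $f$, this term gives a function of modulus $|G_1(x,r)||\psi_r(x)|$, where

$$\psi_r=(G_1\hat fG_2)^*\phi_r\quad\text{for }R_{12},\qquad\psi_r=G_2\int G_1(r,y)f(y)\phi_y\,dy\quad\text{for }\tilde R_{12}.$$

In both cases, $\int\|\psi_r\|^2dr$ is a quadratic form in $f$. Its kernel is the product of an entry of $G_1^*G_1$ and an entry of $G_2^*G_2$. By the Schur test and (6), the form is at most $C\tau^{-3}\|f\|_2^2$. The term $j=2$ is treated in the same way. Then (7) gives

$$\int\|Q_rf\|_2^2\,dr\le C\delta\tau^{-3}\|f\|_2^2.$$

The adjoint $Q_r^*$ has the same form, with $G_j^*$ in place of $G_j$. By (3), the martingale part of $Q$ has norm $\prec\delta^{1/2}/\tau$.

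Put $e=\|Q-Q^0\|$, and recall that $\dot Q^0=(Q^0)^2$. Until $e$ reaches $\delta^{1/3}/\tau$, we have w.o.p.

$$e(u)\le\delta^{2/5}/\tau+\int_0^u\big(C+\delta^{1/3}/\tau\big)e\,\mathrm du'.$$

The coefficient has bounded integral. Gronwall's inequality gives $e\le C\delta^{2/5}/\tau$, so the threshold is not reached. ∎

## Appendix B: Proof of Eq. (13)

By conjugation, we may assume $\operatorname{Im}z>0$. By (a), the map $\xi\mapsto\langle G_0(z+s\xi)\rangle$ sends the disc $|\xi-m(z)|\le N^{-\epsilon}$ into itself. It therefore has a fixed point $\xi$.

For $s=t$, this argument works for arbitrarily small $\operatorname{Im}z$ and for $\operatorname{Re}z$ near $E$. The fixed point is the Stieltjes transform of the free convolution, which proves the statement about the density used in Step 5.

For $0\le r\le s$, put

$$\zeta_r=z+(s-r)\xi,\qquad y_r=\operatorname{Im}\zeta_r,\qquad e_r=\langle G_r(\zeta_r)\rangle-\xi.$$

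Then $e_0=0$ and $\mathrm de=e\langle G^2\rangle\,\mathrm dr+\mathrm dM$. The quadratic variation of $M$ grows at the rate $N^{-2}\langle|G|^4\rangle$.

Stop when $|e|=N^{-3\epsilon/4}$. Before this time, the Ward identity and (3) give

$$|M_r|\prec\frac1{Ny_r},\qquad|\langle G^2\rangle|\le\frac{\operatorname{Im}\xi+|e|}{y_r},\qquad\exp\int_{r'}^r|\langle G^2\rangle|\le\frac{2y_{r'}}{y_r}.$$

By Gronwall's inequality, $|e_r|\prec1/(Ny_r)\le CN^{-\epsilon}$. So the stopping time is not reached w.o.p., and (13) follows. ∎

## Appendix C: The Landau Form Factor

Put $\nu=4n+2$. The classical bounds for Laguerre functions [17] are

$$|e^{-\xi/2}L_n(\xi)|\le C\begin{cases}1,&0\le\xi\le1/\nu,\\(\nu\xi)^{-1/4},&1/\nu\le\xi\le\nu/2,\\ \nu^{-1/4}(\nu^{1/3}+|\nu-\xi|)^{-1/4},&\nu/2\le\xi\le3\nu/2,\\e^{-c\xi},&\xi\ge3\nu/2.\end{cases}$$

If $|q|\ge N/2$, then $\xi\ge\pi N/4\ge3\nu/2$. This gives the first bound in (20).

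We next show that, for large $n$,

$$1-\varphi_q^2\ge c\min(1,\nu\xi).$$

If $\nu\xi\ge C_0$, with $C_0$ a large constant, the bounds above give $|\varphi_q|\le1/2$. For the remaining range, put $y=\nu\xi$. The power series of $L_n$ shows that $e^{-y/2\nu}L_n(y/\nu)\to J_0(\sqrt y)$, locally uniformly in complex $y$. The function $(1-J_0(\sqrt y)^2)/y$ is continuous and positive on $[0,C_0]$. This proves the inequality, and with it the second bound in (20).

For the sum in (20), the terms with $\xi\le\nu/2$ are at most $C/(\nu\xi)$. They contribute at most

$$\frac C\nu\sum_{q\in\mathcal Q\setminus0}|q|^{-2}\le\frac{C\log N}\nu.$$

Each unit interval of $\xi$ contains at most $CN$ points of $\mathcal Q$, because the corresponding annulus has area $N$ and radius $O(N)$. The terms with $\xi\ge\nu/2$ therefore contribute at most $C\nu^{-1}\log\nu$. This proves (20). ∎
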